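\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Variance Lower Bounds and Optimal Kernels for\\ Smoothed Functional Hessian Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much the choice of kernel can reduce the variance of a smoothed functional (SF) Hessian estimate. We assume independent Gaussian observation noise, perturbations drawn non-adaptively from the kernel, and an estimator that is unbiased for the smoothed Hessian. The least variance is then proportional to the second-order Fisher information of the kernel, which we minimize over all probability distributions on $\R^N$ under two constraints. For perturbations confined to $[-1,1]^N$ and the diagonal (Jacobi) estimate, we solve the problem exactly in every dimension. The minimum is $\Lambda N$, where $\Lambda\approx700.95$ is given by an elliptic integral, and the unique optimal kernel is a product of solutions of Lam\'e's equation. For the full Hessian on the cube, the infimum is $\pi^4N^2(1+o(1))$ as $N\to\infty$. In both cases, the isotropic $q$-Gaussian kernels of Ghoshdastidar, Dukkipati and Bhatnagar lose a factor of order at least $N^2$. For perturbations with mean squared norm at most $N$, the infimum for the full Hessian is $N^2+(8\sqrt3-13)N+O(1)$. Here the Gaussian is never optimal, while the $q$-Gaussian with $q=1+(2-\sqrt3)/N$ is within an additive constant of the infimum. For $q\leqslant2/3$ and for uniform perturbations, no unbiased estimator has finite variance.

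\medskip\noindent
\textit{Key words:} Smoothed functional algorithms, Hessian estimate, $q$-Gaussian perturbations, second-order Fisher information, Lam\'e equation.
\end{abstract}

\section{Introduction}

The performance of a stochastic system is often available only through simulation, so its derivatives have to be inferred from noisy values. Random perturbation methods do this with a number of simulations per update that does not grow with the dimension. One of the oldest is the smoothed functional (SF) method of Katkovnik and Kulchitsky~\cite{KK}; see also Rubinstein~\cite{Rub}. It convolves the objective with a probability kernel, moves the derivatives onto the kernel, and estimates the resulting integral by sampling from the same kernel. Newton based versions of random perturbation methods were developed by Spall~\cite{Spall} and, for Gaussian smoothing, by Bhatnagar~\cite{Bha}. In practice one often uses the Jacobi variant, which keeps only the diagonal of the Hessian.

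Ghoshdastidar, Dukkipati and Bhatnagar~\cite{GDB} extended the SF Hessian estimator to $q$-Gaussian kernels, a family that runs from the uniform distribution on a ball, through the Gaussian, to the Cauchy distribution and beyond. Their experiments, which use the Jacobi variant on a box, usually favor a kernel that is neither Gaussian nor Cauchy. They left the uniform case open. Their work raises the question of how much can be gained by enlarging the class of kernels further, and of which kernel is the best of all.

Later work on Hessian estimation has mostly taken other directions. Prashanth et al.~\cite{PBFM} constructed asymptotically unbiased estimators from uniform and Bernoulli perturbations, with weights that do not come from differentiating a kernel. Feng and Wang~\cite{FW} reduced variance by using orthogonal directions. Kartikey and Bhatnagar~\cite{KB} gave a finite-time analysis of Newton SF. Qiu et al.~\cite{QHXS} wrote down the SF estimator for a general kernel and optimized the baseline in the Gaussian case. We are not aware of a result that optimizes the SF Hessian estimator over all kernels.

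For the gradient, the answer is classical, because the relevant quantity is the Fisher information $\int (p')^2/p$. It is minimized by the Gaussian at fixed variance, and by $\cos^2(\pi x/2)$, with value $\pi^2$, on $[-1,1]$~\cite{Huber,Bickel}. For the Hessian, the relevant quantity is $\int (p'')^2/p$, introduced by Lions and Toscani~\cite{LT}. The closest work to ours is that of Bobkov~\cite{Bob}, who studied this functional in one dimension. He showed that the Gaussian minimizes it under a constraint involving the fourth moment, and that it is at least one third of the squared Fisher information. On $[-1,1]$ the latter gives the lower bound $\pi^4/3\approx32.5$.

In this paper we find the sharp constant on $[-1,1]$, which is $\Lambda\approx700.95$, together with its unique extremal density. The fourth-order variational problem turns out to be solvable by Weierstrass elliptic functions. This gives the optimal kernel for the Jacobi estimate on a cube in every dimension (Theorem~\ref{thm_jacobi}). For the full Hessian we find the leading term of the optimum on the cube as $N\to\infty$ (Theorem~\ref{thm_cube}), and the optimum up to an additive constant under a second moment constraint (Theorem~\ref{thm_moment}). The two constraints give opposite verdicts on the isotropic $q$-Gaussians. They are far from optimal on the cube in high dimension, while under the moment constraint no kernel improves on them by more than an additive constant. Our lower bounds apply to nonlinear estimators and to dependent perturbations. They require that the perturbations are drawn non-adaptively from the smoothing kernel, that the noise is independent and Gaussian, and that the estimator is unbiased for the smoothed Hessian.

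Section~\ref{sec_hessian} relates the variance to the kernel and evaluates it for $q$-Gaussians. Section~\ref{sec_problem} poses the design problem and constructs the proposed kernel. The optimality results are stated in Section~\ref{sec_optimal} and evaluated numerically in Section~\ref{sec_numerical}. Section~\ref{sec_conclusion} discusses their scope, and Appendix~\ref{app} contains the proofs.

\section{Hessian estimation using general smoothing kernels}
\label{sec_hessian}

Let the kernel $\mu$ be any probability measure on $\R^N$, and let $\eta=(\eta^{(1)},\ldots,\eta^{(N)})$ have law $\mu$. For an objective $J$ and a smoothing parameter $\beta>0$, the smoothed functional is
\[
 S_\beta[J(\theta)]=\E\,J(\theta+\beta\eta).
\]
When $\mu$ is symmetric, this coincides with the two-sided SF used in~\cite{GDB}. We write $\partial_{ij}$ for $\partial^2/\partial x_i\partial x_j$, and $C_c^\infty$ for the smooth compactly supported functions on $\R^N$.

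\subsection{The variance associated with a kernel}

\begin{definition}[Second-order information]
For $1\leqslant i,j\leqslant N$, let
\begin{equation}
 \I_{ij}(\mu)=\sup_{f\in C_c^\infty}\E\big[2\,\partial_{ij}f(\eta)-f(\eta)^2\big]\in[0,\infty],
 \label{eq_info}
\end{equation}
and put $V(\mu)=\sum_{i,j}\I_{ij}(\mu)$ and $V_d(\mu)=\sum_i\I_{ii}(\mu)$. A \emph{weight} for the entry $(i,j)$ is a function $H_{ij}\in L^2(\mu)$ such that $\E[H_{ij}(\eta)f(\eta)]=\E\,\partial_{ij}f(\eta)$ for all $f\in C_c^\infty$.
\end{definition}

This definition imposes no regularity on $\mu$. The next lemma connects it to the integral $\int(\partial_{ij}p)^2/p$.

\begin{lem}
\label{lem_weight}
$\I_{ij}(\mu)$ is finite if and only if a weight exists. The weight is then unique, and $\I_{ij}(\mu)=\E H_{ij}(\eta)^2$. On any open set where $\mu$ has a smooth positive density $p$, the weight equals $\partial_{ij}p/p$ almost everywhere.
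\end{lem}

We fix $\theta$ and $\beta$, and use the following model of $L$ simulations. Its noise is simpler than the Markov noise of~\cite{GDB}, which lets us isolate the effect of the kernel.

\begin{assumption}
\label{ass_model}
The observations are $y_l=J(\theta+\beta\eta_l)+\xi_l$ for $l=1,\ldots,L$. Each $\eta_l$ has law $\mu$, and the joint law of $(\eta_l)$ is arbitrary but does not depend on $J$. The $\xi_l$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$, independent of $(\eta_l)$.
\end{assumption}

For symmetric $\mu$, this covers the two-simulation scheme, in which perturbations come in pairs $\pm\eta$. We call a measurable function $\hat W_{ij}$ of $(\eta_l,y_l)_{l\leqslant L}$ \emph{unbiased} if its mean is $\partial_{ij}S_\beta[J(\theta)]$ for every $J\in C_c^\infty$.

\begin{prop}
\label{prop_variance}
Under Assumption~\ref{ass_model}, every unbiased estimator satisfies
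\begin{equation}
 \Var(\hat W_{ij})\geqslant\frac{\sigma^2}{L\beta^4}\,\I_{ij}(\mu)
 \qquad\text{for every }J\in C_c^\infty.
 \label{eq_variance}
\end{equation}
If $\I_{ij}(\mu)<\infty$, the SF estimator $\frac{1}{L\beta^2}\sum_lH_{ij}(\eta_l)y_l$ is unbiased and attains equality at $J=0$.
\end{prop}

For other $J\in C_c^\infty$, dominated convergence gives the variance of the SF estimator as $\beta\to0$. With independent perturbations, $\sigma^2$ in~\eqref{eq_variance} is replaced by $\sigma^2+J(\theta)^2+o(1)$. With independent pairs $\pm\eta$, it is replaced by $\sigma^2+2J(\theta)^2+o(1)$. So, to leading order, the kernel enters only through $V$ for the full Hessian, and only through $V_d$ for the Jacobi variant.

\subsection{$q$-Gaussian kernels}

For $q<1+\frac2N$ and $q\neq1$, an isotropic $q$-Gaussian of arbitrary scale has density
\begin{equation}
 p(x)\propto\big(1-\kappa\Vert x\Vert^2\big)_+^{a},\qquad a=\frac1{1-q},\qquad a\kappa>0.
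 \label{eq_qgauss}
\end{equation}
The value $q=1$ denotes the Gaussian. The kernel of~\cite{GDB} has $\kappa=(1-q)/(N+2-Nq)$.

\begin{prop}
\label{prop_qgauss}
For the kernel~\eqref{eq_qgauss} with $\frac23<q<1+\frac2N$ and $q\neq1$,
\begin{equation}
 \I_{ii}=C_a(2a^2-3a+3),\qquad \I_{ij}=C_a(a-1)^2\quad(i\neq j),\qquad
 C_a=\frac{\kappa^2a(N+2a)(N+2a-2)}{(a-1)(a-2)(a-3)}.
 \label{eq_qinfo}
\end{equation}
For $q\leqslant\frac23$, and for the uniform distribution on a ball or a cube, $\I_{ii}=\infty$ for every $i$.
\end{prop}

Propositions~\ref{prop_variance} and~\ref{prop_qgauss} answer one form of the question on uniform perturbations in~\cite{GDB}. Under Assumption~\ref{ass_model}, no estimator, linear or not, is unbiased for the uniformly smoothed Hessian and has finite variance. This does not rule out estimators that are unbiased only as $\beta\to0$, such as those of~\cite{PBFM}.

Proposition~\ref{prop_qgauss} also shows that the variance bound for the Hessian noise in~\cite[Section~4]{GDB} needs $q>\frac23$. The proof given there for $q<1$ uses $1-\kappa\Vert\eta\Vert^2\geqslant1$, but the reverse inequality holds in that range.

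\section{Optimization of the smoothing kernel}
\label{sec_problem}

\subsection{Problem Framework}

Replacing $\eta$ by $c\eta$ divides $\I_{ij}$ by $c^4$, so the size of the perturbation has to be constrained. We consider the two classes
\[
 \mathcal K_\infty=\big\{\mu:\ \mu([-1,1]^N)=1\big\},\qquad
 \mathcal K_2=\big\{\mu:\ \E\Vert\eta\Vert^2\leqslant N\big\}.
\]
The first expresses feasibility. If the parameter set is a box, then the perturbations that keep both $\theta+\beta\eta$ and $\theta-\beta\eta$ inside it form a centered box. We normalize this to a cube.

The second expresses a limit on the bias. For a centered kernel with identity covariance and $J\in C_c^\infty$, Taylor's formula gives
\[
 \nabla^2S_\beta[J(\theta)]-\nabla^2J(\theta)=\tfrac12\beta^2\,\Delta\nabla^2J(\theta)+o(\beta^2).
\]
All such kernels belong to $\mathcal K_2$ and have the same leading bias.

\subsection{Proposed kernel}

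For $m\in\R$, let $U(\cdot,m)$ be the solution of
\begin{equation}
 2U''=U^2+1,\qquad U(0)=m,\qquad U'(0)=0.
 \label{eq_ode}
\end{equation}
This solution is even and blows up at the ends of a bounded interval $(-T(m),T(m))$. Our kernel is built from the solution that survives longest. Let $m_*$ maximize $T$, write $T_*=T(m_*)$, and define
\begin{equation}
 \Lambda=T_*^4,\qquad u(x)=T_*^2\,U(T_*x,m_*).
 \label{eq_u}
\end{equation}
Then $2u''-u^2=\Lambda$ on $(-1,1)$. The proposed one-dimensional kernel is
\begin{equation}
 p_*(x)=c_*\,u'(|x|)\int_{|x|}^1\frac{\mathrm dt}{u'(t)^2},\qquad 0<|x|<1,
 \label{eq_kernel}
\end{equation}
extended by continuity at $0$ and by zero for $|x|\geqslant1$. The constant $c_*$ normalizes it. Let $K(k)=\int_0^{\pi/2}(1-k^2\sin^2\phi)^{-1/2}\dd\phi$ be the complete elliptic integral of the first kind.

\begin{lem}
\label{lem_kernel}
The function $T$ attains its maximum, and
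\begin{equation}
 \Lambda=\max_{0<k<1}\ 16\big(16k^2(1-k^2)-1\big)K(k)^4.
 \label{eq_Lambda}
\end{equation}
The function $p_*$ is an even density in $C^2(\R)$. On $(-1,1)$ it is smooth and positive, is comparable to $(1-|x|)^4$, and satisfies $p_*''=up_*$. Moreover, $\int u^2p_*=\Lambda$.
\end{lem}

To use this kernel in the Jacobi variant, one draws the components of $\eta$ independently from $p_*$ and observes $y_\pm$ at $\theta\pm\beta\eta$. The instantaneous gradient and Hessian estimates are
\[
 \hat Z_i=-\frac{p_*'(\eta^{(i)})}{p_*(\eta^{(i)})}\,\frac{y_+-y_-}{2\beta},\qquad
 \hat W_{ii}=u(\eta^{(i)})\,\frac{y_++y_-}{2\beta^2}.
\]
These require two simulations, and the functions involved do not depend on $N$.

The objects above are classical special functions, although the proofs do not use this. The equation for $u$ shows that $u(x)=12\wp(x+1)$, where $\wp$ is a Weierstrass function with real period $2$ and invariant $g_2=-\Lambda/12$. Hence $p_*''=up_*$ is Lam\'e's equation of degree three. The standard evaluation of Eisenstein series by elliptic integrals~\cite[Chapter~17]{Berndt} turns~\eqref{eq_Lambda} into
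\[
 \Lambda=-\pi^4\min_{t>0}E_4\big(\tfrac12+\mathrm it\big),\qquad
 E_4(\tau)=1+240\sum_{n\geqslant1}\frac{n^3e^{2\pi\mathrm in\tau}}{1-e^{2\pi\mathrm in\tau}}.
\]
A link between the critical points of $E_4$ and this Lam\'e equation was found by Chen and Lin~\cite{CL} in a spectral problem.

\section{Optimality of the kernels}
\label{sec_optimal}

This section states the main results. Their proofs are collected in Appendix~\ref{app}. The first result is exact in every dimension. It allows the competing kernel to be asymmetric and to have dependent components.

\begin{thm}
\label{thm_jacobi}
Let $N\geqslant1$ and $\mu\in\mathcal K_\infty$. Then $\I_{ii}(\mu)\geqslant\Lambda$ for every $i$, so
\[
 V_d(\mu)\geqslant\Lambda N.
\]
Equality holds in the last bound if and only if $\mu$ has density $\prod_{i=1}^Np_*(x_i)$. Every isotropic $q$-Gaussian in $\mathcal K_\infty$ has $V_d\geqslant2N^3$.
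\end{thm}

Rescaling each coordinate shows that the minimum over a box with half-widths $\delta_1,\ldots,\delta_N$ is $\Lambda\sum_i\delta_i^{-4}$. The theorem also shows that $m_*$ is unique, since $p_*''(0)/p_*(0)=\sqrt\Lambda\,m_*$.

For the full Hessian in high dimension, the off-diagonal entries dominate and a different constant appears.

\begin{thm}
\label{thm_cube}
As $N\to\infty$,
\[
 \inf_{\mu\in\mathcal K_\infty}V(\mu)=\pi^4N^2\big(1+O(N^{-1/3})\big).
\]
Every isotropic $q$-Gaussian in $\mathcal K_\infty$ has $V\geqslant N^4$.
\end{thm}

The $q$-Gaussians do poorly here because they occupy only the ball inscribed in the cube. Under the moment constraint they have no such handicap.

\begin{thm}
\label{thm_moment}
\leavevmode
\begin{enumerate}
\item For every $N\geqslant2$ and every $\mu\in\mathcal K_2$,
\begin{equation}
 V(\mu)\geqslant(N-1)\Big(N+8\sqrt3-12-\frac8{3N}\Big)\geqslant N^2+(8\sqrt3-13)N-5.
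 \label{eq_moment_bound}
\end{equation}
\item The isotropic $q$-Gaussian with $q_N=1+(2-\sqrt3)/N$, scaled to have identity covariance, satisfies $V=N^2+(8\sqrt3-13)N+O(1)$ as $N\to\infty$.
\item The standard Gaussian has $V=N^2+N$, and does not minimize $V$ over $\mathcal K_2$ for any $N\geqslant1$.
\end{enumerate}
\end{thm}

Thus the Hessian, unlike the gradient, benefits from tails slightly heavier than Gaussian. The benefit is small. The largest relative saving over the Gaussian that any kernel in $\mathcal K_2$ can achieve is $(14-8\sqrt3)/N+O(N^{-2})$, where $14-8\sqrt3\approx0.144$. In terms of the constant that appears throughout~\cite{GDB}, the choice $q_N$ is $N+2-Nq=\sqrt3$, while the Gaussian is $N+2-Nq=2$.

\section{Numerical results}
\label{sec_numerical}

The values below are rounded evaluations of the formulas in this paper, and no proof depends on them. The maximum in~\eqref{eq_Lambda} occurs at $k^2\approx0.71$, which gives $m_*\approx-0.55$ and $\Lambda\approx700.95$.

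\begin{table}[ht]
\centering
\begin{tabular}{|c||c|c||c|c|}
\hline
$N$ & best $q$ & $q$-Gaussian & proposed kernel & ratio\\
\hline\hline
1 & 0.81 & 782 & 701 & 1.12\\
5 & 0.83 & 1453 & 701 & 2.1\\
20 & 0.87 & 4989 & 701 & 7.1\\
100 & 0.93 & $4.64\times10^4$ & 701 & 66\\
\hline
\end{tabular}
\caption{$V_d/N$ on the cube, for the best isotropic $q$-Gaussian and for the optimal kernel.}
\label{tab_cube}
\end{table}

\begin{table}[ht]
\centering
\begin{tabular}{|c||c|c|c|}
\hline
$N$ & lower bound~\eqref{eq_moment_bound} & $q$-Gaussian with $q=q_N$ & Gaussian\\
\hline\hline
5 & 25.3 & 29.4 & 30\\
20 & 412.7 & 417.2 & 420\\
100 & 10081.1 & 10085.7 & 10100\\
\hline
\end{tabular}
\caption{$V$ under the second moment constraint.}
\label{tab_moment}
\end{table}

The experiments of~\cite{GDB} use $N=20$. In this dimension, Table~\ref{tab_cube} shows that the proposed kernel reduces $V_d$ on the cube by a factor of about seven, relative to the best isotropic $q$-Gaussian. Table~\ref{tab_moment} shows that, at equal second moment, no kernel reduces $V$ by as much as two percent relative to the Gaussian. The runs in~\cite{GDB} use another normalization and measure the error of the whole recursion, so these tables are not predictions of their outcome.

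\section{Conclusions}
\label{sec_conclusion}

We found the unique minimum-variance kernel for the diagonal SF Hessian estimate on a cube. For the full estimate, we found the high-dimensional optimum under a support constraint and under a moment constraint. Under the moment constraint, the $q$-Gaussians of~\cite{GDB} already capture all but an additive constant of what a change of kernel can give.

Our results concern estimation at a fixed parameter, and we make no claim about the convergence of the Newton recursion. They also depend on the defining feature of the SF method, which is that one distribution is used both to smooth and to sample. Theorem~\ref{thm_jacobi} measures the cost of this feature. Suppose that the components of $\eta$ independently take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, and that the observation is multiplied by $8(\eta^{(i)})^2-4$, in the spirit of~\cite{PBFM}. This estimates an average of second differences, which has a different bias, and its noise constant is $16$. Every unbiased SF estimate of a diagonal entry on the same cube therefore has at least $\Lambda/16>43$ times this noise variance.

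We have not determined the exact minimum of $V$ for a fixed $N\geqslant2$, or the minimum of $V_d$ over $\mathcal K_2$.

\appendix
\section{Details of optimality analysis}
\label{app}

Each lower bound comes from choosing test functions in~\eqref{eq_info}. Bobkov~\cite[Section~6]{Bob} used this inequality with polynomial test functions. The duality between integrals of the form $\int(p'')^2/p$ and the solvability of semilinear equations such as~\eqref{eq_ode} is familiar from the work of Baras and Pierre~\cite{BP}. The work here lies in finding test functions that make the bounds sharp.

We will use two extensions of the class of test functions. If $\mu$ has compact support, any $f$ that is smooth near the support is admissible, since it agrees there with a member of $C_c^\infty$. If $\E\Vert\eta\Vert^2<\infty$, any smooth $f$ with
\begin{equation}
 \Vert\nabla^jf(x)\Vert=O\big((1+\Vert x\Vert)^{1-j}\big),\qquad j=0,1,2,
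 \label{eq_growth}
\end{equation}
is admissible. To see this, multiply $f$ by $\chi(x/R)$, where $\chi\in C_c^\infty$ equals one near the origin. The extra terms in the second derivative are uniformly $O(1/R)$, and dominated convergence applies as $R\to\infty$.

For a matrix field $\Phi$ with admissible entries, summing over the entries gives
\begin{equation}
 V(\mu)\geqslant\E\big[2\dv\dv\Phi(\eta)-\Vert\Phi(\eta)\Vert_F^2\big],\qquad
 \dv\dv\Phi=\sum_{i,j}\partial_{ij}\Phi_{ij},
 \label{eq_dual}
\end{equation}
where $\Vert\cdot\Vert_F$ is the Frobenius norm.

\subsection*{Detailed proofs of results in Sections~\ref{sec_hessian} and~\ref{sec_problem}}

\begin{proof}[Proof of Lemma~\ref{lem_weight}]
Suppose that $\I_{ij}<\infty$. Applying~\eqref{eq_info} to $tf$ for all real $t$ gives $(\E\,\partial_{ij}f)^2\leqslant\I_{ij}\,\E f^2$. Since $C_c^\infty$ is dense in $L^2(\mu)$, the Riesz representation theorem provides a unique weight. Conversely, if a weight exists, then
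\begin{equation}
 \E\big[2\,\partial_{ij}f-f^2\big]=\E H_{ij}^2-\E(H_{ij}-f)^2,
 \label{eq_square}
\end{equation}
and density gives $\I_{ij}=\E H_{ij}^2$. The last claim follows by integrating by parts against functions $f$ supported in the open set.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_variance}]
We use the argument of Chapman and Robbins~\cite{CR}. Fix $J,f\in C_c^\infty$, and suppose that the variance under $J$ is finite. Let $J_t(x)=J(x)+tf((x-\theta)/\beta)$. Passing from $J$ to $J_t$ changes the mean of $\hat W_{ij}$ by $t\beta^{-2}\E\,\partial_{ij}f(\eta)$. Let $\ell_t$ be the likelihood ratio of the data under $J_t$ against $J$. Conditioning on the perturbations, and using that $f$ is bounded, we obtain
\[
 \E_J(\ell_t-1)^2=\E\exp\Big(\frac{t^2}{\sigma^2}\sum_lf(\eta_l)^2\Big)-1=\frac{t^2L}{\sigma^2}\,\E f(\eta)^2+O(t^4).
\]
The change in the mean equals the covariance of $\hat W_{ij}$ and $\ell_t$ under $J$. Apply the Cauchy--Schwarz inequality, divide by $t^2$, and let $t\to0$. This gives
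\[
 (\E\,\partial_{ij}f)^2\leqslant b\,\E f^2,\qquad b=\frac{L\beta^4}{\sigma^2}\Var(\hat W_{ij}).
\]
Hence $\E[2\partial_{ij}f-f^2]\leqslant2\sqrt{b\,\E f^2}-\E f^2\leqslant b$, which proves~\eqref{eq_variance}.

The SF estimator is unbiased by the definition of a weight, applied to $f(x)=J(\theta+\beta x)$. At $J=0$, its terms $H_{ij}(\eta_l)\xi_l$ are uncorrelated and each has variance $\sigma^2\I_{ij}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_qgauss}]
Write $r=\kappa\Vert x\Vert^2$, $\rho=1-r$ and $\omega=x/\Vert x\Vert$. Where $\rho>0$,
\begin{equation}
 \frac{\partial_{ij}p}{p}=2a\kappa\Big(\frac{2(a-1)\,r\,\omega_i\omega_j}{\rho^2}-\frac{\delta_{ij}}{\rho}\Big).
 \label{eq_qweight}
\end{equation}

If $q\leqslant\frac23$, then $0<a\leqslant3$. Near a boundary point of the support with $\omega_i\neq0$, the function $(\partial_{ii}p)^2/p$ is comparable to $\rho^{a-4}$ if $a\neq1$, and to $\rho^{-1}$ if $a=1$. Neither is integrable, so $\I_{ii}=\infty$ by Lemma~\ref{lem_weight}. For a uniform distribution, the same lemma would force $H_{ii}=0$ almost surely. This is impossible, as one sees by taking $f=x_i^2$ near the support.

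If $q>\frac23$, then $a>3$ or $a<-N/2$, and $p\in C^2(\R^N)$. So~\eqref{eq_qweight} is the weight provided that it is square integrable. When $a>0$, $r$ has the Beta$(N/2,a+1)$ law. When $a<0$, $-r$ has the beta prime law with parameters $(N/2,-a-N/2)$. In both cases, beta integrals give
\[
 \E\frac1{\rho^2}=B,\qquad \E\frac r{\rho^3}=\frac{NB}{2(a-2)},\qquad
 \E\frac{r^2}{\rho^4}=\frac{N(N+2)B}{4(a-2)(a-3)},\qquad
 B=\frac{(N+2a)(N+2a-2)}{4a(a-1)}.
\]
The direction $\omega$ is uniform on the sphere and independent of $r$, with $\E\omega_i^2=1/N$ and $\E\omega_i^2\omega_j^2=(1+2\delta_{ij})/(N(N+2))$. Also $4a^2\kappa^2B=C_a(a-2)(a-3)$. Squaring~\eqref{eq_qweight} therefore gives
\[
 \I_{ij}=C_a\Big[(1+2\delta_{ij})(a-1)^2-2\delta_{ij}(a-1)(a-3)+\delta_{ij}(a-2)(a-3)\Big],
\]
which is~\eqref{eq_qinfo}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_kernel}]
Let $P(v)=v+v^3/3$. Equation~\eqref{eq_ode} gives $U''>0$ and $(U')^2=P(U)-P(m)$. Thus $U$ increases to infinity for $x>0$, and
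\begin{equation}
 T(m)-x=\int_{U(x,m)}^\infty\frac{\mathrm dv}{\sqrt{P(v)-P(m)}},\qquad0\leqslant x<T(m).
 \label{eq_time}
\end{equation}

We first evaluate $T$. Put $c=1+m^2$, $\gamma=\frac m2\sqrt{3/c}$ and $k^2=(1-\gamma)/2$. Set $x=0$ in~\eqref{eq_time}, and substitute successively $v=m+w^2$, $w=(3c)^{1/4}t$ and $t=\tan(\phi/2)$. This yields
\[
 T(m)=2\int_0^\infty\frac{\mathrm dw}{\sqrt{c+mw^2+w^4/3}}
 =2\Big(\frac3c\Big)^{1/4}\int_0^\infty\frac{\mathrm dt}{\sqrt{1+2\gamma t^2+t^4}}
 =2\Big(\frac3c\Big)^{1/4}K(k).
\]
We have $3/c=3-4\gamma^2=16k^2(1-k^2)-1$. As $m$ ranges over $\R$, $k$ ranges over exactly the part of $(0,1)$ where this expression is positive, and that part is bounded away from $1$. So $T$ is smooth and positive, and tends to zero as $|m|\to\infty$. It therefore has a maximum, formula~\eqref{eq_Lambda} holds, and $T'(m_*)=0$.

Next, let $\varphi(x)=\partial_mU(x,m_*)$ for $|x|<T_*$, and write $U$ for $U(\cdot,m_*)$. By smooth dependence on initial data, $\varphi$ is smooth and even, $\varphi(0)=1$, and $\varphi''=U\varphi$. For fixed $x\in(0,T_*)$, the integral in~\eqref{eq_time} has no singularity at its lower limit, so we may differentiate in $m$. At $m_*$ this gives
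\[
 0=T'(m_*)=-\frac{\varphi(x)}{U'(x)}+\frac{1+m_*^2}{2}\int_{U(x)}^\infty\frac{\mathrm dv}{(P(v)-P(m_*))^{3/2}}.
\]
Substituting $v=U(t)$, we obtain
\begin{equation}
 \varphi(x)=\frac{1+m_*^2}{2}\,U'(x)\int_x^{T_*}\frac{\mathrm dt}{U'(t)^2}>0.
 \label{eq_phi}
\end{equation}
Hence $p_*(x)$ is a positive multiple of $\varphi(T_*x)$. It is smooth and positive on $(-1,1)$, and satisfies $p_*''=up_*$ there.

Now let $\delta=T_*-x\downarrow0$. From~\eqref{eq_time}, $U\sim12\delta^{-2}$, so $U'\sim24\delta^{-3}$ and $U''\sim72\delta^{-4}$. By~\eqref{eq_phi}, $\varphi$ is asymptotic to a positive multiple of $\delta^4$, and
\[
 \varphi'=\frac{U''}{U'}\varphi-\frac{1+m_*^2}{2U'}=O(\delta^3),\qquad\varphi''=U\varphi=O(\delta^2).
\]
It follows that $p_*\in C^2(\R)$, that $u^2p_*$ is bounded, and that $up_*'$ and $u'p_*$ tend to zero at $\pm1$. Two integrations by parts give
\[
 \int u^2p_*=\int up_*''=\int u''p_*=\frac12\int u^2p_*+\frac\Lambda2.
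\]
Thus $\int u^2p_*=\Lambda$.
\end{proof}

\subsection*{Detailed proofs of results in Section~\ref{sec_optimal}}

\begin{proof}[Proof of Theorem~\ref{thm_jacobi}]
For $0<c<1$, the function $u_c(t)=c^2u(ct)$ is smooth near $[-1,1]$ and satisfies $2u_c''-u_c^2=c^4\Lambda$. Taking $f(x)=u_c(x_i)$ in~\eqref{eq_info} gives $\I_{ii}(\mu)\geqslant c^4\Lambda$. Letting $c\uparrow1$ proves the lower bound. By Lemma~\ref{lem_kernel}, the product density has weight $H_{ii}(x)=u(x_i)$ and $\I_{ii}=\Lambda$ for every $i$.

For uniqueness, suppose that $\I_{ii}(\mu)=\Lambda$. Identity~\eqref{eq_square} gives
\[
 \E\big(H_{ii}(\eta)-u_c(\eta^{(i)})\big)^2=(1-c^4)\Lambda\to0\qquad\text{as }c\uparrow1.
\]
We have $u_c\to u$ on $(-1,1)$, while $u_c(\pm1)\to\infty$. By Fatou's lemma, $|\eta^{(i)}|<1$ and $H_{ii}(\eta)=u(\eta^{(i)})$ almost surely.

Let $g$ be a smooth function of the coordinates other than $x_i$. Define a finite signed measure on $(-1,1)$ by $\nu(F)=\E[g(\eta)\mathbf 1\{\eta^{(i)}\in F\}]$. Testing the weight against products of $g$ with functions of $x_i$ shows that $\nu''=u\nu$ in the sense of distributions on $(-1,1)$. The coefficient $u$ is smooth there, so $\nu$ has a density that solves this equation classically.

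The even function $p_*$ is one solution. The odd function $u'$ is another, as one sees by differentiating $2u''=u^2+\Lambda$. These two span the solution space. Since $u'$ is not integrable and $\nu$ is finite, the density of $\nu$ is a multiple of $p_*$. Comparing total masses shows that the multiple is $\E g(\eta)$. As $g$ was arbitrary, $\eta^{(i)}$ has density $p_*$ and is independent of the vector of the other components. If $V_d(\mu)=\Lambda N$, this holds for every $i$, so $\mu$ is the product measure.

Finally, an isotropic $q$-Gaussian in $\mathcal K_\infty$ has $q<1$ and $\kappa\geqslant1$. By Proposition~\ref{prop_qgauss}, either $V_d=\infty$ or $a>3$. In the latter case $C_a(a-1)^2\geqslant N^2$ and $2a^2-3a+3\geqslant2(a-1)^2$. Hence
\begin{equation}
 \I_{ii}\geqslant2N^2,\qquad\I_{ij}\geqslant N^2\quad(i\neq j),
 \label{eq_qcube}
\end{equation}
and $V_d\geqslant2N^3$.
\end{proof}

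\begin{proof}[Proof of Theorem~\ref{thm_cube}]
The claim about $q$-Gaussians follows from~\eqref{eq_qcube}. For the rest, let $N\geqslant2$ and $\delta=N^{-1/3}$.

For the lower bound, put $\alpha=\pi(1-\delta)$ and $\lambda=N\alpha^2$. Near the cube, define
\[
 v_i=\alpha\tan\frac{\alpha x_i}2,\qquad
 \psi_i=\partial_iv_i=\frac{\alpha^2+v_i^2}2,\qquad
 d=\sum_i\psi_i=\frac{\lambda+\Vert v\Vert^2}2,\qquad z=\frac vd.
\]
We apply~\eqref{eq_dual} with $\Phi=\lambda^2zz^T$. Since $\Vert z\Vert^2=4\Vert v\Vert^2/(\lambda+\Vert v\Vert^2)^2\leqslant1/\lambda$, we have $\Vert\Phi\Vert_F^2\leqslant\lambda^2$.

From $\partial_i\psi_i=v_i\psi_i$ we get $\partial_jz_i=\delta_{ij}\psi_i/d-v_iv_j\psi_j/d^2$. With $h=\sum_iv_i^2\psi_i/d^2$, it follows that $\dv z=1-h$ and
\[
 \sum_{i,j}\partial_jz_i\,\partial_iz_j=\sum_i\frac{\psi_i^2}{d^2}-2\sum_i\frac{v_i^2\psi_i^2}{d^3}+h^2,\qquad
 z\cdot\nabla h=\sum_i\frac{2v_i^2\psi_i^2+v_i^4\psi_i}{d^3}-2h^2.
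\]
Every smooth vector field satisfies $\dv\dv(zz^T)=(\dv z)^2+\sum_{i,j}\partial_jz_i\,\partial_iz_j+2z\cdot\nabla\dv z$. Therefore
\[
 \dv\dv(zz^T)=(1-h)^2+5h^2+\sum_i\frac{\psi_i^2}{d^2}-\sum_i\frac{6v_i^2\psi_i^2+2v_i^4\psi_i}{d^3}.
\]
On the cube, $\cos(\alpha x_i/2)\geqslant\sin(\pi\delta/2)\geqslant\delta$. So $\psi_i\leqslant\alpha^2/(2\delta^2)$, while $d\geqslant N\alpha^2/2$. This gives $\psi_i/d\leqslant1/(N\delta^2)=\delta$. Since also $v_i^2\leqslant2\psi_i$, we have $h\leqslant2\delta$, and the last sum is at most $20\delta^2$. Hence $\dv\dv(zz^T)\geqslant1-4\delta-20\delta^2$ on the cube, and~\eqref{eq_dual} gives
\[
 V(\mu)\geqslant\pi^4N^2(1-\delta)^4(1-8\delta-40\delta^2)\qquad\text{for all }\mu\in\mathcal K_\infty.
\]

For the upper bound, we split a second derivative between two independent summands, as in~\cite{LT,Bob}. Let $X$ and $Y$ be random vectors whose $2N$ components are independent, with density $\cos^2(\pi t/2)$ on $[-1,1]$. The function $\tau(t)=\pi\tan(\pi t/2)$ satisfies $\E[\tau(X_1)g(X_1)]=\E g'(X_1)$ for smooth $g$, and $\E\tau(X_1)^2=\pi^2$. The law of $\eta=(1-\delta)X+\delta Y$ belongs to $\mathcal K_\infty$, and
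\[
 \E\,\partial_{ij}f(\eta)=\frac{\E[\tau(X_i)\tau(X_j)f(\eta)]}{(1-\delta)^2}\quad(i\neq j),\qquad
 \E\,\partial_{ii}f(\eta)=\frac{\E[\tau(X_i)\tau(Y_i)f(\eta)]}{\delta(1-\delta)}.
\]
Using the elementary inequality $2bf-f^2\leqslant b^2$ in~\eqref{eq_info}, we conclude that
\[
 V\leqslant\pi^4\Big(\frac{N(N-1)}{(1-\delta)^4}+\frac N{\delta^2(1-\delta)^2}\Big)=\pi^4N^2\big(1+O(N^{-1/3})\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_moment}]
For the first claim, put $s=\Vert x\Vert^2/N$ and $y=\sqrt{2s+1}$, and take
\[
 \Phi(x)=A(s)\,(xx^T-sI),\qquad A(s)=\frac{2(y+2)}{(y+1)^2}.
\]
The function $A$ is smooth on $[0,\infty)$, and its $j$th derivative is $O((1+s)^{-1/2-j})$. So the entries of $\Phi$ satisfy~\eqref{eq_growth}.

Let primes denote derivatives in $s$, and let $D=s\,\frac{\mathrm d}{\mathrm ds}$. On functions of $s$ we have $x\cdot\nabla=2D$, and hence
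\[
 \dv\dv(Axx^T)=(N+2D)(N+1+2D)A,\qquad\Delta(sA)=\frac2N(N+2D)(1+D)A.
\]
Subtracting gives $\dv\dv\Phi=\frac{N-1}N(N+2D)(N+2+2D)A$. Also $\Vert\Phi\Vert_F^2=N(N-1)s^2A^2$ and $D(1+D)A=s(sA)''$. Therefore
\begin{equation}
 2\dv\dv\Phi-\Vert\Phi\Vert_F^2=\frac{N-1}N\Big[N^2(2A-s^2A^2)+4N(A+2sA')+8s(sA)''\Big].
 \label{eq_F}
\end{equation}

We bound the three terms separately. We use $s=(y^2-1)/2$ and $\frac{\mathrm d}{\mathrm ds}=\frac1y\frac{\mathrm d}{\mathrm dy}$, which give
\[
 sA=\frac{(y-1)(y+2)}{y+1}=y-\frac2{y+1},\qquad(sA)'=\frac1y+\frac2{y(y+1)^2}.
\]
The function $A$ was chosen to make the first term affine in $s$. Indeed, $4-(y-1)^2(y+2)=(2-y)(y+1)^2$, so
\[
 2A-s^2A^2=4-y^2=3-2s.
\]
Since $\E s\leqslant1$, this has expectation at least $1$.

The second term is
\[
 A+2sA'=2(sA)'-A=\frac6{y(y+1)^2}.
\]
This is convex and decreasing in $y$, and $y$ is concave and increasing in $s$. So it is convex and decreasing in $s$. By Jensen's inequality, its expectation is at least its value at $s=1$, which is $2\sqrt3-3$.

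For the third term, we claim that
\[
 s(sA)''=-\frac{(y-1)(y^3+3y^2+9y+3)}{2y^3(y+1)^2}\geqslant-\frac13.
\]
Write $y=1+t$ with $t\geqslant0$. Then
\[
 2y^3(y+1)^2-3(y-1)(y^3+3y^2+9y+3)=(16t^2-21t+8)+5t(2t-1)^2+11t^4+2t^5.
\]
The quadratic has negative discriminant, so the right side is positive and the claim follows.

Substituting the three bounds into~\eqref{eq_dual} and~\eqref{eq_F} gives
\[
 V(\mu)\geqslant\frac{N-1}N\Big[N^2+(8\sqrt3-12)N-\frac83\Big].
\]
This is the first inequality in~\eqref{eq_moment_bound}. The second holds because $8\sqrt3-12+\frac83<5$.

We turn to the remaining claims. For the standard Gaussian, the weights form the matrix $xx^T-I$, so $V=N^2+N$. For $\frac23<q<1+\frac2{N+2}$ and $q\neq1$, the beta laws in the proof of Proposition~\ref{prop_qgauss} give $\E[\kappa\Vert\eta\Vert^2]=N/(N+2a+2)$. Identity covariance therefore corresponds to $\kappa=1/(N+2a+2)$. Put $\epsilon=1-q$ and $w=2+N\epsilon$. Summing~\eqref{eq_qinfo} over all entries, we find that $V$ equals
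\begin{equation}
 V_N(q)=N\,\frac{w(w-2\epsilon)}{(w+2\epsilon)^2}\cdot
 \frac{N(1-\epsilon)^2+1-\epsilon+2\epsilon^2}{(1-\epsilon)(1-2\epsilon)(1-3\epsilon)}.
 \label{eq_VN}
\end{equation}
This formula also gives the Gaussian value at $q=1$.

Fix $w>0$, so that $\epsilon=(w-2)/N$. For large $N$, the corresponding $q$ lies in the above range, and
\[
 V_N(q)=N\Big(1-\frac{6\epsilon}w+6\epsilon+O(N^{-2})\Big)\Big(N+1-2N\epsilon+O(N^{-1})\Big)
 =N^2+\Big(4w+\frac{12}w-13\Big)N+O(1).
\]
Taking $w=\sqrt3$, which is $q=q_N$, proves the second claim.

Finally, fix $N$ and differentiate~\eqref{eq_VN} at $\epsilon=0$:
\[
 \frac{\mathrm d}{\mathrm d\epsilon}\log V_N\Big|_{\epsilon=0}
 =\frac N2+\frac{N-2}2-(N+2)-\frac{2N+1}{N+1}+6=\frac{N+2}{N+1}>0.
\]
So every $q$ slightly larger than $1$ gives a smaller value than the Gaussian, which proves the third claim.
\end{proof}

\end{document}
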